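\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Two envelope formulas for epi-Lipschitzian sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Czarnecki and Gudovich showed that the closed epi-Lipschitzian subsets of a
Banach space are exactly the sets $M=\{f\le 0\}$ with $f$ locally Lipschitz and
$0\notin\partial f$ on the boundary of $M$. We give a short proof of both
implications. In each direction the required function is an explicit infimum of
Lipschitz functions with a common constant, so it is Lipschitz by construction.
The only result used without proof is the Hahn--Banach theorem.
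\end{abstract}

\maketitle

\section{Introduction and results}\label{s1}

Epi-Lipschitzian sets are those which, locally and in suitable linear
coordinates, consist of the points on or above a Lipschitz graph. Throughout,
$E\ne\{0\}$ is a real Banach space, $d_M$ is the distance to a set $M\subset E$,
and $B(c,\rho)$ is the \emph{closed} ball of center $c$ and radius $\rho\ge0$.
In particular $B(c,0)=\{c\}$.

\begin{definition}\label{d1}
A set $M\subset E$ is epi-Lipschitzian at $x\in M$ when
$$
M\cap U=U\cap A^{-1}(\epi\Phi),\qquad
\epi\Phi=\{(\xi,t)\mid \Phi(\xi)\le t\},
$$
for some neighborhood $U$ of $x$, some Banach space $F$, some isomorphism
$A:E\to F\times\R$, and some $\Phi:F\to\R$ that is Lipschitz near the first
component of $A(x)$. It is epi-Lipschitzian when this holds at each of its
points.
\end{definition}

The notion is due to Rockafellar \cite{R79,R80}. The aim of this note is to
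simplify the proof that these sets are the ones defined by a single
nondegenerate Lipschitz inequality. Nondegeneracy is expressed with Clarke's
derivative and generalized gradient \cite{Cl} of a locally Lipschitz
function~$f$:
\begin{align*}
f^0(x,v)&=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t},\\
\partial f(x)&=\{p\in E^*\mid \langle p,v\rangle\le f^0(x,v)
\text{ for all } v\in E\}.
\end{align*}
Thus $0\notin\partial f(x)$ means that $f^0(x,v)<0$ for some $v$.

\begin{theorem}[global representation, \cite{CG}]\label{t1}
For a closed set $M\subset E$, the following are equivalent:
\begin{itemize}
\item[(i)] $M$ is epi-Lipschitzian;
\item[(ii)] some locally Lipschitz function $f:E\to\R$ satisfies
\begin{align}
&M=\{x\mid f(x)\le0\},\tag{rep}\\
&0\notin\partial f(x)\quad\text{for all }x\in\bd M.\tag{nd}
\end{align}
\end{itemize}
\end{theorem}

The finite dimensional case is due to Cornet and Czarnecki \cite{CC}. In Banach
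spaces, Czarnecki and Gudovich \cite{CG} prove (ii)$\Rightarrow$(i). For
(i)$\Rightarrow$(ii) they quote a result of \'Cwiszewski and Kryszewski on
Hiriart-Urruty's signed distance $\Delta_M=d_M-d_{E\setminus M}$.

\begin{theorem}[{\cite[Proposition 3.10]{CK}}]\label{t2}
If $M$ is epi-Lipschitzian at a point $x\in M\cap\bd M$, then
$0\notin\partial\Delta_M(x)$.
\end{theorem}

In Section~\ref{s2} we prove both implications of Theorem~\ref{t1} from the
definitions, and obtain Theorem~\ref{t2} as a by-product. The proof rests on two
formulas:
\begin{align}
\Phi(\xi)&=\inf\{\,k\|\xi-\eta\|+s\mid(\eta,s)\in M\cap U\,\}
&&\text{for (ii)$\Rightarrow$(i)},\label{phi}\\
f_M(y)&=\inf\{\,2\|y-c\|-\rho\mid B(c,\rho)\subset M\,\}
&&\text{for (i)$\Rightarrow$(ii)}.\label{fm}
\end{align}

\begin{remark}
In \cite{CG} the graph is built from the entry time
$\inf\{t\mid y+tv\in M\cap U\}$ in a descent direction $v$; see \cite{NZ} for
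more on such functions. Six lemmas show that, on smaller neighborhoods, the
entry time is finite, leads to a boundary point, is Lipschitz, and
describes~$M$. One may instead deduce from (ii) Rockafellar's condition
\begin{equation}\label{cone}
\big(M\cap B(x,\gamma)\big)+tB(v,\gamma)\subset M\qquad(0<t<\gamma)
\end{equation}
for some $\gamma>0$, but this leaves the construction of the graph to his
theorem \cite[\S4]{R79}. Czarnecki and Thibault \cite{CT} later treated sublevel
representations and the signed distance in normed spaces. (For \cite{CK} and
\cite{CT} we rely on the accounts in \cite{CG} and \cite[Section~3]{JS}.)

With \eqref{phi} there is no boundary point to locate, no Lipschitz estimate to
derive for the graph, and no second neighborhood to choose. With \eqref{fm} the
inside and the outside of $M$ are treated together. The inequality
$f_M(y+tv)\le f_M(y)-t$ needs no discussion of the sides on which $y$ and $y+tv$
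lie: it follows because a small ball in $M$, moved by $tv$, can be enlarged
by~$t$.
\end{remark}

\begin{remark}
The ingredients are classical. Formula \eqref{phi} is McShane's extension
formula \cite{Mc}, applied to the set $M\cap U$ in place of a graph. It
expresses the familiar fact that a Lipschitz epigraph is a union of translates
of a cone. Formula \eqref{fm} is a variant of the expression of $\Delta_M$ as an
infimal convolution with the norm \cite{HU}. The factor $2$ makes distant balls
irrelevant, much as in exact penalization \cite{Cl}. The enlargement of balls is
a form of \eqref{cone}, and the choice of $v$ and of the coordinates is that of
\cite{CG}. Our contribution is only the use of the two envelopes to shorten the
proof.
\end{remark}

The same argument gives the local version stated in \cite{CG}.

\begin{theorem}[local representation]\label{t3}
Let $M_L\subset M\subset E$. Then $M$ is epi-Lipschitzian at every point of
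$M_L$ if and only if there are an open set $W\supset M_L$ and a locally
Lipschitz $f:W\to\R$ such that $M\cap W=\{x\in W\mid f(x)\le0\}$ and
$0\notin\partial f(x)$ for all $x\in W\cap\bd M$.
\end{theorem}

\section{Proof of Theorem~\ref{t1}}\label{s2}

Both halves use the following observation.
\begin{itemize}
\item[($*$)] If the infimum of a nonempty family of $k$-Lipschitz real functions
is finite at one point, then it is finite everywhere and $k$-Lipschitz.
\end{itemize}
To see this, take the infimum over $g$ in $g(y)\le g(z)+k\|y-z\|$.

\subsection*{The implication (ii)$\Rightarrow$(i)}
For any $v\ne0$, the Hahn--Banach theorem gives $\varphi\in E^*$ with
$\varphi(v)=1$. With $F=\ker\varphi$, the map
$A(y)=(y-\varphi(y)v,\varphi(y))$ is an isomorphism of $E$ onto $F\times\R$. We
use it to write $(\xi,t)$ for $\xi+tv$. At an interior point $x$ of $M$,
Definition~\ref{d1} holds with any such $A$ and the constant function
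$\Phi=\varphi(x)-1$.

Let $x\in M\cap\bd M$. By (nd) and positive homogeneity, we can choose $v$ with
$f^0(x,v)<-1$. Take a neighborhood $U=V\times I$ of $x$, with $V$ open in $F$
and $I$ a bounded open interval. If $U$ is small enough, then $f$ is
$k$-Lipschitz on $U$ for some $k>0$, and its difference quotients in the
direction $v$ between points of $U$ are less than $-1$. Hence, for
$\xi,\eta\in V$ and $s\le t$ in $I$,
\begin{equation}\label{desc}
f(\xi,t)\le f(\xi,s)+s-t\le f(\eta,s)+k\|\xi-\eta\|+s-t.
\end{equation}

\begin{lemma}\label{l1}
Formula \eqref{phi} defines a $k$-Lipschitz function $\Phi:F\to\R$, and
$M\cap U=U\cap\epi\Phi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l1}]
Since $x\in M\cap U$ and $\Phi\ge\inf I$, the first claim follows from ($*$).
Let $(\xi,t)\in U$. If $(\xi,t)\in M$, the choice $(\eta,s)=(\xi,t)$ gives
$\Phi(\xi)\le t$.

Conversely, if $\Phi(\xi)<t$, some $(\eta,s)\in M\cap U$ satisfies
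$k\|\xi-\eta\|+s<t$. Then $s<t$ and $f(\eta,s)\le0$, so $f(\xi,t)<0$ by
\eqref{desc}. If $\Phi(\xi)=t$, apply this to $t'\in I$ with $t'\downarrow t$ to
get $f(\xi,t)\le0$. In both cases $(\xi,t)\in M$.
\end{proof}

This proves (i).

\subsection*{The implication (i)$\Rightarrow$(ii)}
If $M=\emptyset$ or $M=E$, take $f=1$ or $f=-1$ respectively. Otherwise define
$f_M$ by \eqref{fm}, balls of radius $0$ being allowed. Note that
\begin{equation}\label{rad}
\rho\le\|z-c\|\quad\text{whenever } B(c,\rho)\subset M
\text{ and } z\notin\inte M.
\end{equation}

\begin{lemma}\label{l2}
The function $f_M$ is finite and $2$-Lipschitz on $E$. It satisfies $f_M\le0$ on
$M$ and $f_M\ge d_M$ on $E\setminus M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l2}]
For $y\in M$, use the ball $B(y,0)$. For $y\notin M$, \eqref{rad} shows that
each term in \eqref{fm} is at least $\|y-c\|\ge d_M(y)$. Now apply ($*$).
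\end{proof}

\begin{lemma}\label{l3}
If $M$ is epi-Lipschitzian at $x\in M\cap\bd M$, there are $v\in E$ and
$\delta>0$ such that
$$
f_M(y+tv)\le f_M(y)-t\qquad\text{whenever }\|y-x\|<\delta/4
\text{ and } 0<t<\delta.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l3}]
Take $U$, $A$, $\Phi$ from Definition~\ref{d1}, and set $g(z)=\Phi(\xi)-s$,
where $(\xi,s)=A(z)$. A point $z\in U$ lies in $M$ exactly when $g(z)\le0$.
After shrinking $U$, the function $g$ is $k$-Lipschitz on $U$ for some $k>0$.
Put $v=A^{-1}(0,k)$, so that $g(z+tv)=g(z)-kt$, and choose $\delta>0$ with
$B(x,(3+\|v\|)\delta)\subset U$.

Fix $y$ and $t$ as in the statement. The ball $B(x,0)$ gives $f_M(y)<\delta/2$.
On the other hand, by \eqref{rad} at $x$, every ball $B(c,\rho)\subset M$
satisfies
$$
2\|y-c\|-\rho\ \ge\ \|x-c\|-2\|y-x\|\ >\ \|x-c\|-\delta/2.
$$
So the infimum defining $f_M(y)$ may be restricted to the balls with
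$\rho\le\|x-c\|<\delta$.

For such a ball, we claim that $B(c+tv,\rho+t)\subset M$. Indeed, each point of
the enlarged ball can be written $z+h+tv$ with $z\in B(c,\rho)$ and
$\|h\|\le t$. The points $z$, $z+h$ and $z+h+tv$ lie in $U$, and
$$
g(z+h+tv)=g(z+h)-kt\le g(z)\le0.
$$
Using the enlarged ball in \eqref{fm} gives
$f_M(y+tv)\le2\|y-c\|-\rho-t$. It remains to take the infimum over $(c,\rho)$.
\end{proof}

Since $M$ is closed, Lemma~\ref{l2} gives (rep) for $f=f_M$. At each
$x\in\bd M$, Lemma~\ref{l3} gives a $v$ with $f_M^0(x,v)\le-1$, hence (nd).
Theorem~\ref{t1} is proved, with a globally Lipschitz function in (ii).\qed

\medskip
The other two theorems follow because none of the three lemmas uses the
closedness of $M$.

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $y\notin M$. For every ball $B(c,\rho)\subset M$,
$$
2\|y-c\|-\rho\ge2(\|y-c\|-\rho)=2d_{B(c,\rho)}(y)\ge2d_M(y),
$$
and the balls of radius $0$ then show that $f_M(y)=2d_M(y)$. Let $y\in M$. For
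every ball $B(c,\rho)\subset M$ we have
$\rho\le d_{E\setminus M}(c)\le d_{E\setminus M}(y)+\|y-c\|$. Thus
$f_M(y)\ge-d_{E\setminus M}(y)$, and the balls centered at $y$ give equality.
Consequently $\Delta_M=\min\{f_M,f_M/2\}$, and Lemma~\ref{l3} yields
$\Delta_M^0(x,v)\le-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The proof of (ii)$\Rightarrow$(i) above uses $f$ only near the point $x\in M$,
so it gives the ``if'' part. For the converse we may again assume that
$\emptyset\ne M\ne E$. For each $x\in M_L$, choose the neighborhood $U_x$ in
Definition~\ref{d1} open, and so small that $\Phi$ is Lipschitz on the
projection of $A(U_x)$ to $F$. Then $U_x\setminus M$ is open, and $M$ is
epi-Lipschitzian at every point of $M\cap U_x$. Let $W$ be the union of the
sets $U_x$. We have $d_M>0$ on $W\setminus M$ and $W\cap\bd M\subset M$. By
Lemmas~\ref{l2} and~\ref{l3}, the restriction of $f_M$ to $W$ has the two
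required properties.
\end{proof}

\end{document}
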